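\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{On Nesterov's Acceleration without Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Nesterov's accelerated gradient method (\texttt{NAG}) and FISTA with momentum $(k-1)/(k+r)$, $r\le 2$, the known rate $O(k^{-2(r+1)/3})$ becomes trivial at $r=-1$, where the friction vanishes. We show that, on convex problems with bounded sublevel sets, these methods need no friction. First, every momentum sequence in $[0,1]$, however it is chosen, gives a last-iterate rate $O(1/k)$ with a universal constant. Second, the true threshold for convergence is $r=-3/2$, where the momentum exceeds one. The objective error is $O(1/k)$ for $-3/2\le r<1/2$ and $O(1/(k\log k))$ for $r=1/2$. For every $r<-3/2$, it tends to infinity on some coercive smooth convex function of finitely many variables. Third, the optimal exponents for $-3/2\le r\le2$ are $\max\{1,2(r+1)/3\}$ for the objective value and $\max\{2,(2r+5)/3\}$ for the minimal squared gradient norm. In Hilbert space we also find the exact asymptotic constants for the energy when $r\le 1/2$. The upper bounds rest on a discrete virial identity. The lower bounds come from nearly circular orbits whose plane moves along a snowflake curve.
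\end{abstract}

\section{Introduction}

A basic task in large-scale computation is to solve
\[
\min_{x}\ \Phi(x):=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex but possibly nonsmooth. The standard accelerated scheme with step size $0<s\le1/L$ is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
x_{k}&=\operatorname{prox}_{sg}\big(y_{k-1}-s\nabla f(y_{k-1})\big),\\
y_k&=x_k+\beta_k(x_k-x_{k-1}),
\end{aligned}\right.
\qquad y_0=x_0 .
\end{equation}
This is \texttt{NAG} \citep{nesterov} when $g=0$, and FISTA \citep{beck} in general. The usual momentum is $\beta_k=(k-1)/(k+r)$. In the differential equation of \citet{su}, it corresponds to the friction coefficient $(r+1)/t$. The high-resolution equations of \citet{shi} reveal a second source of dissipation, the gradient correction, which arises because the gradient is evaluated at $y_k$. This paper determines how much that second mechanism achieves when the friction is weak, absent or negative.

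\subsection{Motivation}

\subsubsection{The underdamped case: $r\in(-1,2)$}

In this range the known guarantees are
\begin{equation}\label{eq:known}
\Phi(x_k)-\Phi(x^\star)=O\big(k^{-\frac{2(r+1)}3}\big),
\qquad
\min_{0\le i\le k}\|\nabla f(y_i)\|^2=o\big(k^{-\frac{2r+5}3}\big)\quad(g=0).
\end{equation}
The first goes back to \citet{acr} and \citet{aad}. \citet{csy} recovered it from the high-resolution equation and proved the second. The first exponent is the same as for the low-resolution equation, so it gains nothing from the gradient correction. For $r<1/2$ it is worse than that of gradient descent.

\begin{tcolorbox}
\begin{itemize}
\item Does too much momentum really make the method slower than gradient descent?
\item What are the optimal rates for the objective value and the gradient norm?
\end{itemize}
\end{tcolorbox}

\subsubsection{The critical case and beyond: $r\le-1$}

At $r=-1$ we have $\beta_k\equiv1$. The low-resolution equation then conserves energy. The heavy-ball method with this momentum does not converge even on a scalar quadratic, since its iteration matrix has determinant one. Nevertheless, \citet{csy} observed numerically that \texttt{NAG} converges. They proved that the objective is bounded and that the minimal squared gradient norm is $o(1/k)$. They suggested that the energy should tend to zero, and asked whether the $O$ in \eqref{eq:known} can be replaced by $o$. If convergence survives at zero friction, then $r=-1$ need not be the end of the range.

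\begin{tcolorbox}
\begin{itemize}
\item How fast does the method converge without friction?
\item At which value of $r$ does it stop converging?
\end{itemize}
\end{tcolorbox}

\subsection{Overview of contribution}

We answer these questions for \emph{level-bounded} objectives, meaning that all sublevel sets are bounded. In $\R^d$ this says only that the solution set is nonempty and bounded. Table~\ref{tab} summarizes the results.

\paragraph{Arbitrary momentum}
Let $D$ be the radius of the initial sublevel set about a minimizer $x^\star$. For every choice of $\beta_k\in[0,1]$, including adaptive and adversarial ones,
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{18D^2}{sk}\qquad(k\ge1)
\]
(Theorem~\ref{thm:any}). The bound covers every restart rule that resets the momentum, as well as coordinatewise momentum.

\paragraph{The threshold and the rates}
The objective values converge on all level-bounded problems if and only if $r\ge-3/2$ (Theorem~\ref{thm:rates} and Corollary~\ref{cor:sharp}). Both bounds in \eqref{eq:known} improve by a power of $k$ when $r<1/2$, and by a logarithm when $r=1/2$. In particular, on level-bounded problems the question of \citet{csy} has a positive answer for $r\in[-1,1/2]$.

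\paragraph{Matching examples}
One construction, valid for every step size $0<s\le 1/L$, gives all the lower bounds (Theorem~\ref{thm:real}). Each example is a single smooth convex function. Divergence below the threshold and optimality of the exponents occur in finite dimension, with the dimension depending on the parameters. For the exact orders $1/k$ and $1/(k\log k)$, and for the sharp energy constants, we use an infinite-dimensional space.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l}
\toprule
 & $\Phi(x_k)-\Phi(x^\star)$ & $\min_{i\le k}\|\nabla f(y_i)\|^2$, $g=0$ & Source\\
\midrule
$r<-3/2$ & can tend to $\infty$ & need not tend to $0$ & this paper\\
$-3/2\le r<1/2$ & $O(1/k)$ & $O(1/k^2)$ & this paper\\
$r=1/2$ & $O(1/(k\log k))$ & $O(1/(k^2\log k))$ & this paper\\
$1/2<r\le2$ & $O(k^{-2(r+1)/3})$ & $o(k^{-(2r+5)/3})$ & known, \eqref{eq:known}\\
\bottomrule
\end{tabular}
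\caption{Rates on level-bounded problems. By Corollary~\ref{cor:sharp}, no power of $k$ can be improved.}
\label{tab}
\end{table}

\subsection{Notations}

We work in a real Hilbert space $\cH$, for instance $\R^d$. The class $\mathcal F_L^1$ consists of the convex functions with $L$-Lipschitz gradient. They satisfy
\begin{equation}\label{eq:coco}
f(y)+\ip{\nabla f(y)}{x-y}\le f(x)-\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
\end{equation}
Throughout, $f\in\mathcal F_L^1$, the function $g$ is proper, convex and lower semicontinuous, $x^\star$ is a minimizer of $\Phi$, and $0<s\le1/L$. For $k\ge1$ we define
\begin{align*}
U_k&=f(y_{k-1})+\ip{\nabla f(y_{k-1})}{x_k-y_{k-1}}+\tfrac1{2s}\|x_k-y_{k-1}\|^2+g(x_k)-\Phi(x^\star),\\
E_k&=U_k+\tfrac1{2s}\|x_k-x_{k-1}\|^2 .
\end{align*}
We call $E_k$ the \emph{energy}. The descent lemma gives $0\le\Phi(x_k)-\Phi(x^\star)\le U_k\le E_k$.

The momentum is said to have \emph{parameter $r$} if
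\begin{equation}\label{eq:beta}
\beta_k\ge0,\qquad \beta_k=1-\frac{\alpha}{k}+O(k^{-2}),\qquad \alpha:=r+1 .
\end{equation}
This includes $(k-1)/(k+r)$ for every real $r$, once any undefined or negative initial terms are replaced by nonnegative numbers. We write $a_k\sim b_k$ when $a_k/b_k\to1$.

\subsection{Related works and organization}

Hessian-driven damping was studied by \citet{apr} and connected with \texttt{NAG} by \citet{shi}. Our starting point is the dissipation inequality at $r=-1$ in \citet[Section 5]{csy}. In the composite case their dissipation term vanishes at $s=1/L$. We avoid this by using $U_k$, which is a value of the forward--backward envelope \citep{stella}. Mixed position--velocity terms are standard in all of these Lyapunov analyses. Here we use such a term to bound the dissipation from below by the square of the energy.

\citet{ac} treat general momentum sequences under conditions that exclude $\beta_k\equiv1$. \citet{im} allow coefficients in $[0,1]$ but extrapolate only at every other step. Unit momentum with restarts is used in the greedy FISTA of \citet{lls}. \citet{lw} prove linear convergence for each constant momentum in $[0,1)$ under strong convexity. For the low-resolution equation, \citet{adr} give optimal rates under geometric assumptions, and \citet{morteza} constructs trajectories that escape along an unbounded solution set when $0<\alpha<3$. The objective values converge in the latter examples, whereas they diverge in ours for $r<-3/2$.

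Our lower bounds use the reduction of smooth convex interpolation to convex interpolation from \citet{thg}. Cycles and spirals have served as hard instances for momentum methods in \citet{gtd} and \citet{ps}. A curve of unit vectors in Hilbert space underlies the counterexample to strong convergence of \citet{bt}. The lacunary series in Section~\ref{sec:lower} is a smoothed form of the snowflake embedding of \citet{assouad}.

Section~\ref{sec:ode} presents the idea in continuous time. Section~\ref{sec:any} treats arbitrary momentum, and Section~\ref{sec:rates} treats momentum with parameter $r$. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:end} concludes.

\section{High-resolution differential equation}\label{sec:ode}

At $r=-1$, the high-resolution equation of \citet{csy} is
\begin{equation}\label{eq:ode}
\ddot X+\nabla f(Y)=0,\qquad Y:=X+\sqrt s\,\dot X .
\end{equation}
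We build a Lyapunov function in three steps.

\begin{itemize}
\item[\textbf{(I)}] As they observed, $E=f(Y)-f(x^\star)+\frac12\|\dot X\|^2$ satisfies $\dot E=-\sqrt s\,\|\nabla f(Y)\|^2$.

\item[\textbf{(II)}] The mixed term $Z=\ip{X-x^\star}{\dot X}+\frac{\sqrt s}2\|\dot X\|^2$ satisfies the virial identity
\[
\dot Z=\|\dot X\|^2-\ip{Y-x^\star}{\nabla f(Y)} .
\]
By convexity, it follows that $2E\le\dot Z+3\ip{Y-x^\star}{\nabla f(Y)}$.

\item[\textbf{(III)}] The function $\cE=t^2E-tZ$ therefore satisfies
\begin{equation}\label{eq:odelyap}
\dot\cE\le 3t\|Y-x^\star\|\|\nabla f(Y)\|-\sqrt s\,t^2\|\nabla f(Y)\|^2-Z
\le\frac{9\|Y-x^\star\|^2}{4\sqrt s}-Z .
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:ode}
If $f$ is level-bounded, every solution of \eqref{eq:ode} satisfies
\[
\limsup_{t\to\infty}\sqrt s\,tE(t)\le\tfrac94\limsup_{t\to\infty}\|Y(t)-x^\star\|^2<\infty .
\]
\end{theorem}

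\begin{proof}
Since $E$ is nonincreasing, $Y$ is bounded. Hence $Z=\ip{Y-x^\star}{\dot X}-\frac{\sqrt s}2\|\dot X\|^2=O(\sqrt E)$ is bounded. Integrating \eqref{eq:odelyap} gives $E=O(1/t)$, so $Z\to0$. Integrating it again with this information gives the claim.
\end{proof}

\section{Nesterov's acceleration with arbitrary momentum}\label{sec:any}

We treat the smooth and composite cases together. Replacing $(f,g)$ by $(sf,sg)$ and the step size by $1$ leaves the iterates unchanged. In all derivations and proofs from now on we may thus assume
\[
s=1,\qquad L\le1,\qquad x^\star=0,\qquad\Phi(0)=0 .
\]
Theorems are stated in the original units. For the moment, $y_k$ is an arbitrary point for each $k\ge1$. Put
\[
v_k=x_k-x_{k-1},\quad \delta_k=y_k-x_k,\quad e_k=v_k-\delta_k,\quad G_k=y_k-x_{k+1}=\delta_k-v_{k+1}.
\]
With $a_k=\nabla f(y_k)$, the proximal step says that $p_{k+1}:=G_k-a_k\in\partial g(x_{k+1})$. For $k\ge1$ let $H_k=a_k+p_k$. When $g=0$, both $G_k$ and $H_k$ equal $\nabla f(y_k)$. We also need the convexity gaps
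\[
P_k=\ip{p_k}{x_k}-g(x_k)+g(0)\ge0,\qquad Q_k=\ip{a_k}{y_k}-f(y_k)+f(0)\ge0 .
\]

\begin{itemize}
\item[\textbf{(I)}] \emph{Convexity.} By the definitions, $U_{k+1}=\ip{G_k}{x_{k+1}}+\frac12\|G_k\|^2-Q_k-P_{k+1}$. Adding $\frac12\|v_{k+1}\|^2$ gives
\begin{equation}\label{eq:Eid}
E_{k+1}=\ip{G_k}{x_k}+\tfrac12\|\delta_k\|^2-Q_k-P_{k+1}\qquad(k\ge0).
\end{equation}
The subgradient inequality at $x_{k+1}$ gives $P_{k+1}-P_k\ge\ip{p_{k+1}-p_k}{x_k}=\ip{G_k-H_k}{x_k}$. Hence, for $k\ge1$,
\begin{equation}\label{eq:conv}
E_{k+1}+P_k+Q_k\le\ip{H_k}{x_k}+\tfrac12\|\delta_k\|^2 .
\end{equation}

\item[\textbf{(II)}] \emph{Dissipation.} Inequality \eqref{eq:conv} says that $E_{k+1}\le V_k+\frac12\|\delta_k\|^2$, where
\[
V_k=f(y_k)+\ip{a_k}{x_k-y_k}+g(x_k).
\]
Using $x_k=y_{k-1}-G_{k-1}$, \eqref{eq:coco} and $L\le1$, we obtain
\begin{align*}
V_k&\le f(y_{k-1})-\tfrac12\|a_k-a_{k-1}\|^2-\ip{a_k}{G_{k-1}}+g(x_k)\\
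&=U_k-\tfrac12\|a_k-a_{k-1}+G_{k-1}\|^2=U_k-\tfrac12\|H_k\|^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:diss}
E_{k+1}\le E_k-\tfrac12\|H_k\|^2-\tfrac12\big(\|v_k\|^2-\|\delta_k\|^2\big).
\end{equation}

\item[\textbf{(III)}] \emph{The virial identity.} Define $Z_k=\ip{x_{k-1}}{v_k}+P_k$. Since $v_{k+1}-v_k=-e_k-G_k$,
\[
Z_{k+1}-Z_k=\|v_k\|^2-\ip{x_k}{e_k+G_k}+P_{k+1}-P_k .
\]
Eliminating $\ip{G_k}{x_k}$ by \eqref{eq:Eid} yields
\begin{equation}\label{eq:vir}
Z_{k+1}-Z_k+\ip{x_k}{e_k}=\|v_k\|^2+\tfrac12\|\delta_k\|^2-(E_{k+1}+P_k+Q_k).
\end{equation}
By \eqref{eq:conv}, the right side is at least $\|v_k\|^2-\ip{H_k}{x_k}$. The same inequality gives $2E_{k+1}\le2\ip{H_k}{x_k}+\|\delta_k\|^2$. Together these imply
\begin{equation}\label{eq:master}
2E_{k+1}\le Z_{k+1}-Z_k+\ip{x_k}{3H_k+e_k}+\|\delta_k\|^2-\|v_k\|^2 .
\end{equation}
Finally, $Z_k=\ip{x_k}{v_k}-\|v_k\|^2+P_k$, and \eqref{eq:conv} bounds $P_k$. Thus, whenever $\|\delta_k\|^2\le2\|v_k\|^2$,
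\begin{equation}\label{eq:Z}
-\|x_{k-1}\|\|v_k\|\le Z_k\le\|x_k\|\big(\|v_k\|+\|H_k\|\big).
\end{equation}
\end{itemize}

Call the extrapolation \emph{admissible} if each $y_k$ lies in the ball having the segment $[x_k,\,2x_k-x_{k-1}]$ as a diameter, that is, if $\ip{\delta_k}{e_k}\ge0$. This holds for all $\beta_k\in[0,1]$. It also holds when $\beta_k$ is a self-adjoint operator with $0\preceq\beta_k\preceq I$.

\begin{theorem}\label{thm:any}
For any admissible extrapolation, $E_k$ is nonincreasing and $\Phi(x_k)\le\Phi(x_0)$ for all $k$. Suppose that $\|x_k-x^\star\|\le D$ for all $k\ge0$, as is the case when $D$ is the radius of $\{\Phi\le\Phi(x_0)\}$ about $x^\star$. Then, for all $k\ge1$,
\[
\Phi(x_k)-\Phi(x^\star)\le E_k\le\frac{18D^2}{sk}.
\]
If $g=0$, then also $f(y_k)-f(x^\star)\le E_k$ and
\[
\min_{0\le i\le k}\|\nabla f(y_i)\|^2\le \frac{144D^2}{s^2k^2}.
\]
\end{theorem}

\begin{proof}
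Admissibility gives $\|v_k\|^2-\|\delta_k\|^2\ge\|e_k\|^2$. Put $N_k^2=\|H_k\|^2+\|e_k\|^2$. Then \eqref{eq:diss} and \eqref{eq:master} give
\begin{equation}\label{eq:adm}
E_{k+1}\le E_k-\tfrac12N_k^2,\qquad 2E_{k+1}\le Z_{k+1}-Z_k+\sqrt{10}\,\|x_k\|N_k .
\end{equation}
Since $\delta_0=0$, identity \eqref{eq:Eid} shows that
\[
E_1=f(x_0)+g(x_1)+\ip{p_1}{x_0-x_1}\le\Phi(x_0),\qquad E_1\le\ip{x_0-x_1}{x_0}\le2D^2 .
\]
This proves the first assertion. It also gives $\|v_k\|,\|H_k\|\le2D$, so that $-2D^2\le Z_k\le4D^2$ by \eqref{eq:Z}.

Consider the Lyapunov function $\cE(k)=k^2E_k-(k-\frac12)Z_k$. By \eqref{eq:adm},
\begin{align*}
\cE(k+1)-\cE(k)&=(k+\tfrac12)\big(2E_{k+1}-Z_{k+1}+Z_k\big)+k^2(E_{k+1}-E_k)-Z_k\\
&\le\sqrt{10}\,(k+\tfrac12)DN_k-\tfrac12k^2N_k^2+2D^2\\
&\le5\big(1+\tfrac1{2k}\big)^2D^2+2D^2\le14D^2 .
\end{align*}
As $\cE(1)\le3D^2$, we obtain $k^2E_k\le14kD^2+4kD^2$.

If $g=0$, then $f(y_k)=U_{k+1}+\frac12\|H_k\|^2\le E_k$. Moreover,
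\[
\sum_{i=\lceil k/2\rceil}^{k}\|H_i\|^2\le2E_{\lceil k/2\rceil}\le \frac{72D^2}{k},
\]
and this sum has at least $k/2$ terms.
\end{proof}

The familiar rates of gradient descent under a growth condition also survive arbitrary momentum.

\begin{corollary}
Let the extrapolation be admissible, and suppose that $\Phi(x)-\Phi(x^\star)\ge\mu\|x-x^\star\|^q$ for all $x$, with $\mu>0$. If $q=2$, the energy is at least halved every $\lceil81/(\mu s)\rceil+1$ iterations. If $q>2$, then $E_k=O(k^{-q/(q-2)})$.
\end{corollary}

\begin{proof}
For $k\ge i$ we have $\|x_k\|\le D:=(E_i/\mu)^{1/q}$. Sum the second inequality of \eqref{eq:adm} over $i<k\le i+n$. Using \eqref{eq:Z} and $\sum_{k\ge i}N_k^2\le2E_i$, we get
\[
2nE_{i+n+1}\le3D\sqrt{2E_i}+D\sqrt{20nE_i}\le9D\sqrt{nE_i}.
\]
Thus $E_{i+n+1}\le E_i/2$ once $n\ge81\mu^{-2/q}E_i^{2/q-1}$. For $q>2$, summing these halving times shows that energy $\varepsilon$ is reached in $O(\varepsilon^{2/q-1})$ iterations.
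\end{proof}

\section{The underdamped and negatively damped cases}\label{sec:rates}

Now assume \eqref{eq:beta}, with $\alpha$ of either sign. In this section the indices are large, and $C$ denotes constants independent of them.

\begin{itemize}
\item[\textbf{(I)}] \emph{Slow growth of the energy.} Since $\|v_k\|^2\le2E_k$, inequality \eqref{eq:diss} gives
\begin{equation}\label{eq:diss2}
E_{k+1}+\tfrac12\|H_k\|^2\le E_k-\Big(\frac\alpha k+O(k^{-2})\Big)\|v_k\|^2\le\Big(1+\frac Ck\Big)E_k .
\end{equation}
Consequently, for $i\le k\le l\le2i$,
\begin{equation}\label{eq:slow}
E_l\le\Big(1+C\,\frac{l-k}{i}\Big)E_k,\qquad h_i^2:=\frac1i\sum_{n=i}^{2i}\|H_n\|^2\le\frac{CE_i}{i}.
\end{equation}

\item[\textbf{(II)}] \emph{A doubling inequality.} Let $D_i=\max_{i-1\le k\le2i}\|x_k\|$. For $i\le k\le2i$, \eqref{eq:Z} and \eqref{eq:slow} give $|Z_k|\le CD_i\sqrt{E_i}$. In the same range, $\|e_k\|\le C\sqrt{E_i}/i$ and $\|\delta_k\|^2-\|v_k\|^2\le CE_i/i$. Sum \eqref{eq:master} over $i\le k<2i$ and use $E_{2i}\le CE_{k+1}$. This yields
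\begin{equation}\label{eq:doubling}
E_{2i}\le C\Big(D_ih_i+\frac{D_i\sqrt{E_i}}{i}+\frac{E_i}{i}\Big).
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:rates}
Let the momentum have parameter $r$.
\begin{enumerate}
\item[(a)] If $r\ge-3/2$ and $\Phi$ is level-bounded, then the iterates are bounded.
\item[(b)] For any real $r$, if the iterates are bounded, then $E_k=O(1/k)$. More precisely, with $D_\infty=\limsup_k\|x_k-x^\star\|$,
\begin{align}
\limsup_{k\to\infty}\ skE_k&\le\tfrac32(1-2r)D_\infty^2&&\text{if }r<\tfrac12,\label{eq:c1}\\
\limsup_{k\to\infty}\ sk\log k\cdot E_k&\le\tfrac92D_\infty^2&&\text{if }r=\tfrac12.\label{eq:c2}
\end{align}
\item[(c)] If $g=0$, then $f(y_k)-f(x^\star)=O(E_k)$ and $\min_{i\le2k}\|\nabla f(y_i)\|^2=O(E_k/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) follows from $f(y_k)=U_{k+1}+\frac12\|H_k\|^2$, \eqref{eq:diss2} and \eqref{eq:slow}.

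\emph{Boundedness.} If $\alpha\ge-1/2$, the first inequality in \eqref{eq:diss2} gives
\[
E_{k+1}+\tfrac12\|H_k\|^2\le(1+k^{-1}+Ck^{-2})E_k .
\]
The product of these factors up to $k$ is of exact order $k$. Dividing by it and summing shows that $E_k=O(k)$ and $\sum_k\|H_k\|^2/k<\infty$. In particular, $h_i\to0$ and $\sqrt{E_i}/i\to0$.

Since $\{\Phi\le1\}$ is bounded, convexity gives $\|x\|\le C(1+\Phi(x))$. Together with $\|x_{i-1}\|\le\|x_i\|+\sqrt{2E_i}$, this gives $D_i\le C(1+E_i)$. Now \eqref{eq:doubling} reads $E_{2i}\le o(1)(1+E_i)$. Thus the energy is bounded along the powers of two, and by \eqref{eq:slow} along all indices. This proves (a).

\emph{The order $1/k$.} Suppose that the iterates are bounded, and let $b_k=kE_k$. By \eqref{eq:slow} and \eqref{eq:doubling}, $b_{2i}\le C\sqrt{b_i}+Cb_i/i$. Hence $b_k$ is bounded along the powers of two, and therefore along all indices.

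\emph{The constants.} Let $\alpha\le3/2$ and fix $D>D_\infty$. For large $i$, put $n=\lceil i^{3/4}\rceil$ and $j=i+n$. A bar denotes the average over $i\le k<j$. Let $m=\overline{\|v_k\|^2}$, which is $O(1/i)$. Since $Z_i,Z_j=O(i^{-1/2})$ and $\|e_k\|=O(i^{-3/2})$, averaging \eqref{eq:vir} gives
\[
\overline{E_{k+1}+P_k+Q_k}=\tfrac32m+O(i^{-5/4}).
\]
By \eqref{eq:slow}, the left side is at least $E_j-O(i^{-5/4})$. By \eqref{eq:conv}, it is at most $D\,\overline{\|H_k\|}+\frac12m+O(i^{-2})$. With the Cauchy--Schwarz inequality, these two bounds give
\begin{equation}\label{eq:two}
m\ge\tfrac23E_j-O(i^{-5/4}),\qquad \overline{\|H_k\|^2}\ge \frac{m^2}{D^2}-O(i^{-9/4}).
\end{equation}
Averaging \eqref{eq:diss2} now yields
\[
\frac{E_j-E_i}{n}\le-\frac{m^2}{2D^2}-\frac{\alpha m}{j}+O(i^{-9/4}).
\]
Let $\Gamma(M)=M^2/(2D^2)+\alpha M$. Since $b_j-b_i=nE_j+i(E_j-E_i)$, we obtain
\[
b_j-b_i\le\frac nj\Big[b_j-\Gamma(jm)+O(i^{-1/4})\Big].
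\]
Put $b^*=(\frac92-3\alpha)D^2\ge0$. If $b_j\ge b^*$, then $\Gamma'(\frac23b_j)\ge3-\alpha>0$. Convexity of $\Gamma$ and \eqref{eq:two} then give $\Gamma(jm)\ge\Gamma(\frac23b_j)-O(i^{-1/4})$. Therefore
\begin{equation}\label{eq:ric}
b_j-b_i\le\frac nj\Big[-\frac{2}{9D^2}\,b_j(b_j-b^*)+O(i^{-1/4})\Big]\qquad\text{whenever }b_j\ge b^* .
\end{equation}

Follow the sequence of indices obtained by iterating $i\mapsto j$. Along it, $\sum n/j=\infty$. Fix $\varepsilon>0$. By \eqref{eq:ric}, every sufficiently late step that ends above $b^*+\varepsilon$ decreases $b$ by at least a fixed positive multiple of $n/j$. So $b$ cannot stay above $b^*+\varepsilon$, and once below this level it cannot cross it again. By \eqref{eq:slow}, intermediate indices cost only a factor $1+o(1)$. Thus $\limsup b_k\le b^*$, and letting $D\downarrow D_\infty$ proves \eqref{eq:c1}.

If $\alpha=3/2$, then $b^*=0$ and \eqref{eq:ric} always applies. For $c_k=b_k\log k$ it gives
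\[
c_j-c_i=(b_j-b_i)\log i+b_j\log\frac ji
\le\frac{n}{j\log j}\Big[-\frac{2+o(1)}{9D^2}\,c_j^2+(1+o(1))c_j+o(1)\Big].
\]
Since $\sum n/(j\log j)=\infty$, the same argument gives $\limsup c_k\le\frac92D^2$. This proves \eqref{eq:c2}.
\end{proof}

\section{Optimality of the rates and the threshold}\label{sec:lower}

The estimates above are nearly tight when the gradient is parallel to $x_k-x^\star$ and has nearly constant length. This suggests a circular orbit with slowly changing radius and speed. In a fixed plane, however, the orbit returns close to itself, and convexity then ties the speed to the radius. We remove this constraint by moving the plane. The plane must move by about the square root of the relative elapsed time, which is the defining property of a snowflake curve.

\subsection{A curve on the sphere}

Complex Hilbert spaces are regarded as real ones, using the real part of the inner product.

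\begin{lemma}\label{lem:curve}
Let $A>0$ and $\Lambda\in(1,\infty]$. There exist $\eta\in(0,\frac12]$, a complex Hilbert space, finite-dimensional if $\Lambda<\infty$, and a smooth curve $\varphi(u)$, $u>0$, on its unit sphere with the following properties.
\begin{enumerate}
\item[(a)] For $1\le n\le4$, we have $\varphi^{(n)}(u)=\ii^n\varphi(u)+O(u^{-1/2})$ as $u\to\infty$.
\item[(b)] If $u$ is large and $1\le|\tilde u-u|\le\eta u$, then
\[
\ip{\varphi''(u)}{\varphi(\tilde u)-\varphi(u)}-\tfrac12\big(\|\varphi'(\tilde u)\|^2-\|\varphi'(u)\|^2\big)\ge A\,\frac{|\tilde u-u|}{u}.
\]
\item[(c)] If $\eta/2\le|\log(\tilde u/u)|\le\Lambda$, then $\ip{\varphi(u)}{\varphi(\tilde u)}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The snowflake.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. In this proof, $C$ denotes constants depending only on $\chi$. Let $\varepsilon\in(0,1)$ be a small constant chosen at the end, and put $b^2=128A/\varepsilon$. Choose $n_0\ge0$ with $b\sum_{n\ge n_0}2^{-n/2}\le\frac12$, and let $\eta=2^{-n_0-1}$. Define
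\[
W(u)=b\sum_{n\ge n_0}\chi\Big(\frac{2^n}{\varepsilon u}\Big)2^{-n/2}\exp(\ii\,2^n\log u)\,\mathbf e_{n\bmod8}\in\mathbb C^8,\qquad \nu=b\sqrt{\varepsilon/u},
\]
where the $\mathbf e_n$ denote standard basis vectors. Then $\|W\|\le\frac12$, and for $1\le l\le4$,
\begin{equation}\label{eq:Wder}
\|W^{(l)}(u)\|\le Cb\sum_{2^n\le4\varepsilon u}2^{-n/2}(2^n/u)^l\le C\varepsilon^{l-1}\nu .
\end{equation}
Write $\tau=\tilde u-u$. We claim that, for large $u$ and $1\le|\tau|\le\eta u$,
\begin{equation}\label{eq:snow}
\|W(\tilde u)-W(u)\|^2\ge\nu^2|\tau|/32 .
\end{equation}

Let $h=|\log(\tilde u/u)|$, so that $|\tau|/(2u)\le h\le2^{-n_0}$. Let $n\ge n_0$ be the largest integer with $2^n\le\min\{1/h,\varepsilon u\}$. The cutoffs of index at most $n$ equal $1$ at both $u$ and $\tilde u$. Consider coordinate $n\bmod8$ of $W(\tilde u)-W(u)$, and put $J=b2^{n/2}h$.

The term of index $n$ has modulus $2b2^{-n/2}\sin(2^{n-1}h)\ge0.9J$. The terms $n-8,n-16,\dots$ contribute at most $J/15$. If $\varepsilon u\le1/h$, the terms $n+8,n+16,\dots$ vanish. Otherwise $2^nh>\frac12$, and they contribute at most $2b2^{-n/2}/15\le4J/15$. So the coordinate has modulus at least $J/2$. This proves \eqref{eq:snow}, because
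\[
\frac{J^2}4\ge\frac{b^2}8\min\{h,\varepsilon uh^2\}\ge\frac{b^2\varepsilon|\tau|}{32u}.
\]

\emph{The curve.} Let $\psi_1=(W,\sqrt{1-\|W\|^2})$, regarded as a unit vector in $\R^{17}$. Any two values of $\psi_1$ have positive inner product. Take a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\chi_0(x-n)^2=1$, and an integer $N\ge4\Lambda/\eta+2$. Set
\[
\psi_2(u)=\sum_{n\in\mathbb Z}\chi_0\Big(\frac{4\log u}{\eta}-n\Big)\mathbf e_{n\bmod N}\in\R^N .
\]
If $\Lambda=\infty$, use the basis of $\ell^2(\mathbb Z)$ without reducing the index. The vectors $\psi_2(u)$ have norm one and nonnegative entries. In the range of (c), $\psi_2(u)$ and $\psi_2(\tilde u)$ have disjoint supports.

Let $\psi=\psi_1\otimes\psi_2$, a real unit vector. In the complexified space, define
\[
\varphi(u)=e^{\ii u}\psi(u).
\]
Property (c) is immediate. The derivatives of $\psi_2$ are $O(1/u)=o(\nu)$, and $\|W'\|^2=o(\nu)$. Hence \eqref{eq:Wder} gives, for large $u$,
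\[
\|\psi'\|\le C\nu,\qquad\|\psi''\|\le C\varepsilon\nu,\qquad\|\psi'''\|+\|\psi^{(4)}\|=O(u^{-1/2}).
\]
This proves (a).

\emph{Property (b).} Let $S=\|\varphi(\tilde u)-\varphi(u)\|=\|e^{\ii\tau}\psi(\tilde u)-\psi(u)\|$. Taking the imaginary part shows that $S\ge|\sin\tau|$. Since $0\le\ip{\psi(u)}{\psi(\tilde u)}\le\ip{\psi_1(u)}{\psi_1(\tilde u)}$, we also have
\[
S\ge\|\psi(\tilde u)-\psi(u)\|\ge\|W(\tilde u)-W(u)\| .
\]
By \eqref{eq:snow}, it follows that $\nu^2|\tau|\le32S^2$ and $\nu\le6S$.

Now $\varphi''=e^{\ii u}(-\psi+2\ii\psi'+\psi'')$ and $\psi'\perp\psi$. Therefore
\begin{align*}
\ip{\varphi''(u)}{\varphi(\tilde u)-\varphi(u)}
&\ge\tfrac12S^2+2\sin\tau\,\ip{\psi'(u)}{\psi(\tilde u)-\psi(u)}-\|\psi''(u)\|S\\
&\ge\big(\tfrac12-C\nu-C\varepsilon\big)S^2 .
\end{align*}
The quantity $\|\varphi'\|^2=1+\|\psi'\|^2$ changes by at most $C\varepsilon\nu^2|\tau|\le 32C\varepsilon S^2$ between $u$ and $\tilde u$. Choose $\varepsilon$ small, depending only on $\chi$. For large $u$, the left side of (b) is then at least $S^2/4\ge\nu^2|\tau|/128=A|\tau|/u$.
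\end{proof}

\subsection{From the curve to an objective function}

\begin{theorem}\label{thm:real}
Let the momentum have parameter $r=\alpha-1$, let $0<s\le1/L$, and let $g=0$.
\begin{enumerate}
\item[(a)] Suppose that $\sigma\ne0$, $\theta\in(0,1)$ and $c:=\sigma(1+2\theta)-2\alpha>0$. There exist a Hilbert space, a function $f\in\mathcal F_L^1$ with a minimizer $x^\star$, and a starting point such that \texttt{NAG} satisfies
\begin{gather*}
\|x_k-x^\star\|\sim k^{(1-\sigma)/2},\qquad f(x_k)-f(x^\star)\sim\frac{\theta c}{sk^{\sigma}},\\
E_k\sim\frac{(\theta+\frac12)c}{sk^{\sigma}},\qquad\|\nabla f(y_k)\|^2\sim\frac{c^2}{s^2k^{\sigma+1}},
\end{gather*}
and $\nabla f(y_k)\neq0$ for all $k$. If $\sigma\ge1$ or $\sigma<-1$, then $f$ can be taken level-bounded. If $|\sigma|>1$, the space can in addition be taken finite-dimensional.

\item[(b)] If $r=1/2$ and $0<c<3$, there is a level-bounded example in Hilbert space with
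\[
\|x_k-x^\star\|\to1,\qquad f(x_k)-f(x^\star)\sim\frac{c}{sk\log k},\qquad E_k\sim\frac{3c}{2sk\log k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As before, $s=1$ and $L\le1$. Put $\ell=1/L-1$. We prescribe the radius $R$ and the angular speed $\omega$ by
\[
\text{(a)}\quad R(t)=t^\rho,\ \ \rho=\frac{1-\sigma}2,\ \ \omega(t)=\sqrt{\frac ct};
\qquad
\text{(b)}\quad R(t)=1,\ \ \omega(t)=\sqrt{\frac c{t\log t}} .
\]
Let $u(t)=\int_2^t\omega$ and $m=R^2\omega^2$. Values of these functions at $t=k$ carry the subscript $k$. In both cases $u\sim2t\omega$, and so
\begin{equation}\label{eq:scales}
\omega=O(1/u),\qquad 1/t=O(\omega/u),\qquad u^{-1/2}=O(t^{-1/6}).
\end{equation}

In case (a) with $|\sigma|>1$, the number $\rho$ lies strictly between $0$ and $-\sigma$. We can then choose a finite $\Lambda\ge2$ such that
\begin{equation}\label{eq:far}
2\xi^\rho\le\frac{1-\theta}2+\frac\theta2\,\xi^{-\sigma}\qquad\text{whenever }|\log\xi|\ge\Lambda-1 .
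\end{equation}
In all other cases let $\Lambda=\infty$. Take $\varphi$ and $\eta$ from Lemma~\ref{lem:curve}, with $A$ to be fixed in Step (III).

\medskip\noindent\textbf{(I) The trajectory.}
Let $X(t)=R(t)\varphi(u(t))$. Put $x_0=x_1=x_2=0$ and $x_k=X(k)$ for $k\ge3$. Define $y_0=x_0$, $y_k=x_k+\beta_kv_k$, and
\[
G_k=y_k-x_{k+1},\qquad w_k=y_k-G_k/L=x_{k+1}-\ell G_k .
\]
For large $u$, the first four derivatives of $\varphi$ have norm at most $2$. By \eqref{eq:scales}, for $0\le n\le3$ and $|t-k|\le2$,
\[
X^{(n)}(t)=R_k\omega_k^n\big(\varphi^{(n)}(u_k)+O(1/u_k)\big).
\]
Finite differences are averages of derivatives, and $G_k=-(v_{k+1}-v_k)-(1-\beta_k)v_k$. Using $1-\beta_k=O(1/k)$ and $\beta_k-\beta_{k-1}=O(k^{-2})$, we obtain
\begin{equation}\label{eq:exp}
\begin{aligned}
w_k&=R_k\big(\varphi(u_k)+O(1/u_k)\big),\\
v_k,\ v_{k+1},\ w_k-w_{k-1}&=R_k\omega_k\big(\varphi'(u_k)+O(1/u_k)\big),\\
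G_k&=-R_k\omega_k^2\big(\varphi''(u_k)+O(1/u_k)\big),\\
G_k-G_{k-1}&=-R_k\omega_k^3\big(\varphi'''(u_k)+O(1/u_k)\big).
\end{aligned}
\end{equation}
The constants in \eqref{eq:exp} do not depend on the curve. Only the index from which the estimates hold does.

\medskip\noindent\textbf{(II) The function values.}
Define $F_k$, up to an additive constant, by
\begin{equation}\label{eq:F}
F_k-F_{k-1}=\ip{G_k}{w_k-w_{k-1}},
\end{equation}
and let $T_k=F_k+\frac12\|v_{k+1}\|^2$. Since $\beta_kv_k=v_{k+1}+G_k$,
\begin{equation}\label{eq:T}
T_{k-1}-T_k=\tfrac12(1-\beta_k^2)\|v_k\|^2+\tfrac12\|G_k\|^2+\ell\ip{G_k}{G_k-G_{k-1}} .
\end{equation}
By \eqref{eq:exp}, this is $O(m_k/k)$, again with a constant independent of the curve. Lemma~\ref{lem:curve}(a) gives the finer estimates
\[
T_{k-1}-T_k=\Big(\frac\alpha k+\frac{\omega_k^2}2+O(k^{-7/6})\Big)m_k,\qquad
\|v_{k+1}\|^2,\ \ip{G_k}{w_k}=\big(1+O(k^{-1/6})\big)m_k ,
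\]
whose constants may depend on the curve. Choose the additive constant so that $T_k\to0$, except when $\sigma<0$, in which case it is arbitrary.

In case (a), $m_k=ck^{-\sigma}$ and $\alpha+c/2=\sigma(\theta+\frac12)$. Summation gives $T_k\sim(\theta+\frac12)m_k$, and hence $F_k\sim\theta m_k$.

In case (b), we use
\[
\int_k^\infty\frac{m(t)}t\,dt=m_k\Big(1-\frac{1+o(1)}{\log k}\Big),\qquad\int_k^\infty m(t)^2\,dt\sim\frac{cm_k}{\log k}.
\]
They give $T_k\sim\frac32m_k$ and
\[
F_k=m_k\Big(1-\frac{3-c+o(1)}{2\log k}\Big).
\]
In both cases, therefore,
\begin{equation}\label{eq:star}
0<F_k<\ip{G_k}{w_k}\qquad\text{for all large }k .
\end{equation}

\medskip\noindent\textbf{(III) Convexity at large indices.}
Add an index $\star$, with $w_\star=G_\star=0$ and $F_\star=0$. Set
\[
B(j,k)=F_j-F_k-\ip{G_k}{w_j-w_k}.
\]
By \eqref{eq:star}, $B(k,\star)$ and $B(\star,k)$ are positive for large $k$. We show that $B(j,k)\ge0$ whenever $j$ and $k$ are both large. Let $\tau=u_j-u_k$. There are four ranges.

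\emph{Range 1: $|\tau|\le1$.} By Lemma~\ref{lem:curve}(a), $\varphi(\tilde u)=e^{\ii(\tilde u-u)}\varphi(u)+o(1)$ uniformly for $|\tilde u-u|\le1$. For $l,n$ between $j$ and $k$, \eqref{eq:exp} thus gives
\[
\ip{G_l-G_{l-1}}{w_n-w_{n-1}}=R_l\omega_l^3R_n\omega_n\big(\cos(u_l-u_n)+o(1)\big)>0 .
\]
By \eqref{eq:F}, $B(n,k)-B(n-1,k)=\ip{G_n-G_k}{w_n-w_{n-1}}$. For these $n$, the difference is therefore nonnegative when $n>k$ and nonpositive when $n\le k$. Since $B(k,k)=0$, we get $B(j,k)\ge0$.

\emph{Range 2: $1\le|\tau|\le\eta u_k$.} Since $\eta\le\frac12$ and $d\log u/d\log t\to\frac12$, the ratio $j/k$ is bounded above and away from zero, and $|j-k|/k=O(|\tau|/u_k)$. Thus $R_j/R_k$ and $m_j/m_k$ are $1+O(|\tau|/u_k)$. By \eqref{eq:T}, $T_j-T_k=O(m_k|\tau|/u_k)$. Substituting \eqref{eq:exp} gives
\[
\frac{B(j,k)}{m_k}\ge\ip{\varphi''(u_k)}{\varphi(u_j)-\varphi(u_k)}-\tfrac12\big(\|\varphi'(u_j)\|^2-\|\varphi'(u_k)\|^2\big)-A_0\frac{|\tau|}{u_k},
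\]
where $A_0>0$ does not depend on the curve. We take $A=A_0$. Lemma~\ref{lem:curve}(b) then gives $B(j,k)\ge0$.

For the remaining two ranges we use the identity
\begin{equation}\label{eq:split}
B(j,k)=F_j+B(\star,k)-\ip{G_k}{w_j}.
\end{equation}

\emph{Range 3: $|\tau|>\eta u_k$ and $|\log(u_j/u_k)|\le\Lambda-1$.} Here $|\log(u_j/u_k)|\ge\log(1+\eta)\ge0.8\eta$. By Lemma~\ref{lem:curve}(c), the vectors $x_{k-1},x_k,x_{k+1}$ are orthogonal to $x_{j-1},x_j,x_{j+1}$. Hence $\ip{G_k}{w_j}=0$, and \eqref{eq:split} is positive.

\emph{Range 4: $|\log(u_j/u_k)|>\Lambda-1$.} This occurs only in case (a) with $|\sigma|>1$. Since $\log(u_j/u_k)=\frac12\log(j/k)+o(1)$, inequality \eqref{eq:far} applies to $\xi=j/k$. For large $j$ and $k$,
\[
F_j\ge\tfrac\theta2m_k\xi^{-\sigma},\qquad B(\star,k)\ge\tfrac{1-\theta}2m_k,\qquad\|G_k\|\|w_j\|\le2m_k\xi^\rho .
\]
So \eqref{eq:split} is nonnegative.

We conclude that, for some $K$, $B(j,k)\ge0$ for all $j,k\in\{\star,K+1,K+2,\dots\}$.

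\medskip\noindent\textbf{(IV) The initial indices.}
First, $B$ is bounded below on the remaining pairs. To see this, fix one index in \eqref{eq:split} and let the other tend to infinity. If $\Lambda=\infty$, the inner product eventually vanishes. If $\sigma>1$, it is bounded. If $\sigma<-1$, it is dominated by the positive terms, because $\|w_j\|=o(F_j)$ and $\|G_k\|=o(B(\star,k))$.

We repair these pairs with one extra coordinate. Run \texttt{NAG}, with the same momentum, on the scalar function $\kappa z^2/2$ from $z_0=1$, where $0<\kappa<L$. Denote its iterates by $z_k$ and its extrapolated points by $\zeta_k$. The recurrence for $z_k$ converges to one whose characteristic roots have modulus $\sqrt{1-\kappa}<1$. Hence $z_k$ and $\zeta_k$ tend to zero geometrically.

Since $\beta_k\ge0$, the number $\zeta_k$ is a polynomial of degree exactly $k$ in $1-\kappa$. By avoiding countably many values of $\kappa$, we can make the $\zeta_k$ distinct and nonzero. Put $\zeta_\star=0$ and $\kappa'=1-\kappa/L$. For $\lambda>0$ define
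\begin{gather*}
\hat x_k=(x_k,\lambda z_k),\qquad\hat y_k=(y_k,\lambda\zeta_k),\qquad\hat G_k=(G_k,\lambda\kappa\zeta_k),\\
\hat w_k=(w_k,\lambda\kappa'\zeta_k),\qquad\hat F_k=F_k+\tfrac12\lambda^2\kappa\kappa'\zeta_k^2 .
\end{gather*}
Then $\hat x_{k+1}=\hat y_k-\hat G_k$ and $\hat w_k=\hat y_k-\hat G_k/L$. The gaps of the new data are
\[
\hat B(j,k)=B(j,k)+\tfrac12\lambda^2\kappa\kappa'(\zeta_j-\zeta_k)^2 .
\]
Over pairs $j\ne k$ with one index in $\{0,\dots,K\}$, the numbers $|\zeta_j-\zeta_k|$ are bounded away from zero. For large $\lambda$ we therefore have $\hat B(j,k)\ge0$ for all pairs.

\medskip\noindent\textbf{(V) The objective.}
With $k$ ranging over all indices, including $\star$, define
\[
F(w)=\sup_k\big\{\hat F_k+\ip{\hat G_k}{w-\hat w_k}\big\}.
\]
This function is convex and lower semicontinuous. Since $\hat B\ge0$, it satisfies $F\ge0=F(0)$, $F(\hat w_k)=\hat F_k$ and $\hat G_k\in\partial F(\hat w_k)$.

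If $\sigma\ge1$ or $\sigma<-1$, and also in case (b), the number $M=\sup_k(\|\hat w_k\|-\hat F_k)$ is finite. In these cases replace $F$ by $\max\{F,\|\cdot\|-M\}$. This preserves all the properties just listed.

Let $f$ be the Moreau envelope
\[
f(y)=\min_w\Big\{F(w)+\frac L2\|w-y\|^2\Big\}.
\]
Then $f\in\mathcal F_L^1$ and $\min f=f(0)=0$. Whenever $F$ was modified, $f(y)\ge\|y\|-M-1/(2L)$, so $f$ is level-bounded.

At $y=\hat y_k$ the minimum is attained at $\hat w_k$, and hence $\nabla f(\hat y_k)=\hat G_k\ne0$. Thus $(\hat x_k,\hat y_k)$ is exactly the \texttt{NAG} sequence of $f$ started from $\hat x_0=\hat y_0$. Moreover, $f(\hat y_k)$, $f(\hat x_{k+1})$ and $U_{k+1}$ all equal $\hat F_k+O(\|\hat G_k\|^2)$. We have $\|G_k\|^2\sim m_k\omega_k^2=o(m_k)$, and the extra coordinate is geometrically small. The stated asymptotics now follow from Step (II). The space is finite-dimensional when $\Lambda<\infty$.
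\end{proof}

\begin{corollary}\label{cor:sharp}
Let the momentum have parameter $r$, and fix any $0<s\le1/L$.
\begin{enumerate}
\item[(a)] If $r<-3/2$, there is a level-bounded $f\in\mathcal F_L^1$ on some $\R^d$, and a starting point, for which $f(x_k)\to\infty$ and $\|\nabla f(y_k)\|\to\infty$.

\item[(b)] For every $\sigma>\max\{1,2(r+1)/3\}$, there is a level-bounded $f\in\mathcal F_L^1$ on some $\R^d$, and a starting point, for which
\[
f(x_k)-f(x^\star)=\Theta(k^{-\sigma}),\qquad \min_{i\le k}\|\nabla f(y_i)\|^2=\Theta(k^{-\sigma-1}).
\]

\item[(c)] In Hilbert space, the constants in \eqref{eq:c1} and \eqref{eq:c2} are optimal, even for level-bounded smooth problems. The objective error can have exact order $1/k$ when $r<1/2$, and $1/(k\log k)$ when $r=1/2$.

\item[(d)] In Hilbert space, the boundedness assumption cannot be dropped. For $r=-1$ and any $\sigma\in(0,1)$, the objective error can have exact order $k^{-\sigma}$.
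\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:real}. For (a), take $\sigma\in(2\alpha,-1)$ and $\theta$ small. For (b), take $\theta$ close to $1$. For (c) with $r<1/2$, take $\sigma=1$ and let $\theta\uparrow1$. Then $D_\infty=1$ and $(\theta+\frac12)c\to\frac32(1-2r)$. For $r=1/2$, let $c\uparrow3$ in part (b) of the theorem. For (d), any $\theta$ will do.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

On level-bounded convex problems, the gradient correction alone gives \texttt{NAG} and FISTA the rate of gradient descent. It does so for every momentum sequence in $[0,1]$, and it overcomes negative friction exactly down to $r=-3/2$. Friction improves the worst-case exponent only beyond $r=1/2$.

The results also show a limit of the continuous model. At $r=-1$, with $t=k\sqrt s$, the high-resolution equation predicts the correct order of decay. However, its energy constant is at most $9/4$ by Theorem~\ref{thm:ode}, whereas the optimal constant for the algorithm is $9/2$ at every step size. The difference comes from the factor $\frac12$ in front of $\|H_k\|^2$ in \eqref{eq:diss}.

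Some questions remain. Our constants are sharp for the energy. For the objective value with $r<1/2$, they place the best constant between $1-2r$ and $\frac32(1-2r)$. For $r>1/2$ we exclude every polynomial improvement of \eqref{eq:known}, but we do not address the little-$o$ question there. Finally, the dimension of our divergent examples grows as $r\uparrow-3/2$, which suggests the following problem.

\begin{tcolorbox}
For a fixed dimension $d$, which values of $r$ guarantee $f(x_k)\to\min f$ for every level-bounded $f\in\mathcal F_L^1$ on $\R^d$?
\end{tcolorbox}

\end{document}
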